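\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{Prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewenvironment{proof}{\noindent{\bf Proof.}}{\hfill $\Box$\par\medskip}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Adaptive confidence intervals and the price of adaptation in multivariate regression with errors in variables}
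\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multivariate regression with ordinary smooth errors of degree $\nu$ in the covariates and Gaussian response noise of known variance. This model is usually handled as a deconvolution problem, in which pointwise adaptation costs a logarithm and honest confidence intervals cannot adapt. We show that both principles can fail, and we find the exact threshold $\beta^*(\alpha)$ at which they do. Take two H\"older classes with the same anisotropy and indices $\alpha<\beta$. If $\beta>\beta^*(\alpha)$, one estimator attains both minimax rates with no logarithm, and an interval that is honest over the whole rough class is shorter by a power of $n$ on the smooth class. If $\beta<\beta^*(\alpha)$, neither is possible. The threshold is finite exactly when $\alpha<\nu-1/2$. In particular, the logarithm is necessary over a continuum of classes in every dimension, as conjectured by Chichignoud, Hoang, Pham Ngoc and Rivoirard. We also find the optimal exponent for the length of the intervals when only the variance of the response noise is specified. Under Gaussian covariate errors, we construct honest bands that adapt over the whole H\"older scale up to a power of $\log\log n$.
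\end{abstract}

\noindent\textbf{Primary subjects}. 62G08, 62G15

\section{Introduction}

This article deals with adaptation to unknown smoothness when a multivariate regression function has to be recovered from noisy covariates. The data are $n$ independent copies of a pair $(W,Y)\in\R^d\times\R$ with
$$Y=m(X)+\eps$$
and
$$W=X+\delta .$$
The error $\delta$ is independent of $(X,\eps)$ and has a known density $g$. Our reference model is that of \cite{CHPR}, where $\eps$ is $\mathcal N(0,s^2)$ and independent of $X$. As in their selection rule, the value $s>0$ is available to the statistician. The density $f_X$ of $X$ is unknown, and the target is $m(x_0)$ for a given $x_0\in(0,1)^d$.

Since \cite{Fan93}, the theory of this model has been built on deconvolution; see \cite{ComteTaupin}, \cite{DFC} and \cite{Meister}. Suppose that the Fourier transform of $g$ decays with degree $\nu$ in each variable and that $m$ has H\"older exponents $\beta_1,\dots,\beta_d$. With $1/\beta=\sum_l1/\beta_l$, the benchmark rate is $n^{-\kappa(\beta)}$, where
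$$\kappa(\beta):=\frac{\beta}{2\beta+2\nu+1}.$$
\cite{CHPR} reach $(\log n/n)^{\kappa(\beta)}$ adaptively. Referring to density deconvolution \citep{ComteLacour}, they regard the logarithm as unavoidable for $d=1$ and conjecture that it is so for every $d$ (their Remark 1 and the comment after their Theorem 3).

Two classical barriers lie behind this view. By \cite{Lepski} and \cite{BrownLow}, pointwise adaptation to any two H\"older classes costs a logarithm. By \cite{Low}, a confidence interval that is honest, that is, uniformly valid, over a H\"older class cannot be of smaller order at smoother functions; see also \cite{CaiLow}. The usual ways round the second barrier remove functions from the class \citep{GineNickl,HoffmannNickl,Bull}, impose a shape constraint, or weaken the notion of coverage \citep{GW}. The bands of \cite{DHJ} and \cite{KatoSasaki} for errors-in-variables regression are built on deconvolution kernel estimators and do not address honest adaptation.

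We show that regression with errors in variables obeys different rules. Define
\begin{equation}\label{threshold}
\beta^*(\alpha):=\frac{2\nu(4\nu+1)\,\alpha}{(2\nu-1)(4\nu+1)-2\alpha}\quad\text{if }\alpha<\nu-\tfrac12,\qquad \beta^*(\alpha):=\infty\quad\text{otherwise},
\end{equation}
and consider two classes with the same anisotropy and indices $\alpha<\beta$. If $\beta>\beta^*(\alpha)$, both barriers disappear, although no function is removed and no smoothness is asked of $f_X$. If $\beta<\beta^*(\alpha)$, both barriers hold, even when $f_X$ is known. Since $\beta^*(\alpha)>\alpha$, the second statement proves the conjecture for adaptation over a continuum of classes. We also quantify how short honest intervals can be. For Gaussian covariate errors, we show that honest bands adapt almost fully.

The reason is the identity
$$\E\left[(Y-P(X))^2-s^2\,\middle|\,X\right]=(m-P)^2(X),$$
valid for any function $P$. Both barriers are proved by adding to a smooth function an oscillating spike of height $V^\alpha$, supported on a box of volume $V$. Convolution with $g$ reduces its effect on the first moment of $Y$ to $V^{\alpha+\nu+1/2}$. But its square is nonnegative, so its effect on the second moment has mass $V^{2\alpha+1}$ whatever $g$ is. The second effect dominates when $\alpha<\nu-1/2$. The spike can then be hidden only by a smooth function which itself oscillates undetectably, and $\beta^*(\alpha)$ marks the smoothness beyond which this is impossible.

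Several of our tools have a history. Residual sums of squares with known variance give the $L_2$ confidence balls of \cite{Li} and \cite{Baraud} in direct regression, where they do not help at a point. \cite{AronowLopatto} construct $L_2$ confidence sets under rough designs. The use of two independent preliminary fits comes from \cite{NeweyRobins}, and the unbiased estimation of even powers by Hermite polynomials appears in \cite{LNS}. Our lower bounds use a heavy-tailed design as in \cite{Fan91}, the digit-sum partition of \cite{Prouhet}, and random signs as in \cite{BirgeMassart} and \cite{RTLV}. The last two papers work with disjointly supported perturbations. Convolution destroys this property, so we prove a comparison of two mixtures that does not need it.

Section \ref{secproc} constructs the confidence interval and Section \ref{secrates} states the results. Section \ref{secnum} evaluates the exponents for Laplace errors. All proofs are gathered in Section \ref{secproofs}.

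\paragraph{Notation}
Products and quotients of vectors are taken coordinatewise, and $t\cdot x$ is the scalar product. We write $\F u(t)=\int e^{-\mathrm i t\cdot x}u(x)dx$ and
$$\langle t\rangle:=\prod_{l=1}^d(1+|t_l|),\qquad \|u\|_{(\pm\nu)}^2:=\int|\F u(t)|^2\langle t\rangle^{\pm2\nu}dt .$$
The anisotropy is described by a fixed vector $\rho$ with positive coordinates summing to $1$. For $v>0$ we set $v^\rho:=(v^{\rho_1},\dots,v^{\rho_d})$, so that a box with sides $v^\rho$ has volume $v$. We fix a $\mathcal C^\infty$ function $\chi:\R^d\to[0,1]$ supported in $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. Finally, $x_n\ll y_n$ means that $x_n\le n^{-\eta}y_n$ for some $\eta>0$ and all large $n$.

\section{The estimation procedure}\label{secproc}

Let $\alpha>0$ and $L>0$ be the index and the radius of the class over which coverage is required. The interval is centered at a local polynomial estimator (Section \ref{seclocal}). Its radius contains a bound on the bias which is computed from the data (Section \ref{secbias}). The assumptions are listed in Section \ref{secrates}.

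\subsection{Deconvolution operator and family of local estimators}\label{seclocal}

Fix an integer $r\ge\max(\alpha,\nu+1)/\min_l\rho_l$. Let $\mathcal P$ be the space of polynomials of degree less than $r$ in each variable, and let $U$ be the vector of its monomials. Let $\varphi$ be the tensor product of $d$ centered B-splines of order $r+2$. It is nonnegative, compactly supported and positive on $[-\frac12,\frac12]^d$, and its integer translates sum to $1$. The deconvolution operator
$$\D u(w):=(2\pi)^{-d}\int e^{\mathrm i t\cdot w}\frac{\F u(t)}{\F g(-t)}\,dt$$
satisfies $\E[\D u(W)\,|\,X,Y]=u(X)$; see Lemma \ref{lemD}.

For a volume $B\le1$, $b=B^\rho$ and $i\in\Z^d$, put
$$\varphi_i(x):=\varphi\Big(\frac{x-x_0}{b}-i\Big),\qquad U_i(x):=U\Big(\frac{x-x_0}{b}-i\Big).$$
We only use indices for which $\varphi_i$ is supported in $[0,1]^d$. The minimizer of $\int(m-P)^2\varphi_if_X$ over $\mathcal P$ is $P_i:=\theta_i\cdot U_i$, where
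$$\theta_i:=M_i^{-1}\mu_i,\qquad M_i:=B^{-1}\E[(\varphi_iU_iU_i^\top)(X)],\qquad \mu_i:=B^{-1}\E[Y(\varphi_iU_i)(X)].$$
The bounds on $f_X$ place the eigenvalues of $M_i$ between two known positive constants. We call the smaller one $\lambda_0$.

On a block of $n'$ observations, let $\hat M_i$ and $\hat\mu_i$ be the empirical means of $B^{-1}\D(\varphi_iU_iU_i^\top)(W)$ and $B^{-1}Y\D(\varphi_iU_i)(W)$. Set $\hat\theta_i:=\hat M_i^{-1}\hat\mu_i$ if all eigenvalues of $\hat M_i$ are at least $\lambda_0/2$, and $\hat\theta_i:=0$ otherwise. The local estimator is $\hat P_i:=\hat\theta_i\cdot U_i$. Its stochastic error is of order
$$\sigma:=(n'B^{2\nu+1})^{-1/2}.$$

\subsection{A data-driven bound on the bias}\label{secbias}

We pool the squared residuals over a window of volume $\Omega\in[B,\Omega_0]$:
$$\En:=\sum_i\chi_i\int(m-P_i)^2\varphi_if_X,\qquad \chi_i:=\chi(bi/\Omega^\rho).$$
The constant $\Omega_0$ is small enough for all the $\varphi_i$ with $\chi_i\ne0$ to be supported in $[0,1]^d$. Proposition \ref{proplocal} bounds the bias at $x_0$ by a multiple of $\En^{\alpha/(2\alpha+1)}$.

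To estimate $\En$, take three disjoint blocks of size $n'$. The first two give estimators $\hat P_i$ and $\hat P_i'$, from which we form
$$F_2:=\sum_i\chi_i\varphi_i,\qquad F_1:=\sum_i\chi_i\varphi_i(\hat P_i+\hat P_i'),\qquad F_0:=\sum_i\chi_i\varphi_i\hat P_i\hat P_i'.$$
Let $\hat T$ be the empirical mean, over the third block, of
$$(Y^2-s^2)\,\D F_2(W)-Y\,\D F_1(W)+\D F_0(W).$$
The function $F_2$ varies at the scale of the window and not at the scale of the cells, so $Y^2$ undergoes only a mild deconvolution. The accuracy of $\hat T$ is measured by
$$\hat\Gamma:=\frac{\|F_0\|_{(\nu)}+\|F_1\|_{(\nu)}+\|F_2\|_{(\nu)}}{\sqrt{n'}}+\sigma^2\sqrt{\Omega B}+\sigma^4\Omega .$$
For a constant $A$, consider the closed interval
\begin{equation}\label{basic}
\hat P_0(x_0)\pm A\left(\sigma+\min\Big\{B^\alpha,\ (\hat T+A\hat\Gamma)_+^{\alpha/(2\alpha+1)}\Big\}\right).
\end{equation}

It remains to combine these intervals. Split the sample into $G:=\lceil100\log n\rceil$ groups, each made of three blocks of size $n':=\lfloor n/(3G)\rfloor$. Call $(B,\Omega)$ admissible if both are powers of $1/2$, $B\le\Omega\le\Omega_0$ and $\sigma\le1$. Keep the points of $[-L,L]$ which, for every admissible pair, belong to at least three quarters of the $G$ intervals \eqref{basic}. Our confidence interval $\hat I$ is the convex hull of these points.

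\section{Rates of convergence}\label{secrates}

We work under the following conditions.
\begin{itemize}
\item (A1) $f_X\le C_f$ on $\R^d$ and $f_X\ge c_f$ on $[0,1]^d$, where $0<c_f<1<C_f$.
\item (A2) $\F g(t)=\prod_l\F g_l(t_l)$ and, for some $\nu>0$,
$$c_g(1+|t_l|)^{-\nu}\le|\F g_l(t_l)|\le C_g(1+|t_l|)^{-\nu},\qquad|(\F g_l)'(t_l)|\le C_g(1+|t_l|)^{-\nu-1}.$$
\item (A3) $\E[\eps|X]=0$, $\E[\eps^2|X]=s^2$ and $\E[\eps^4|X]\le4s^4$.
\end{itemize}
Condition (A2) is the one used by \cite{CHPR}. It covers Laplace and Gamma errors. The density $g$ is fixed throughout.

\begin{definition}[Anisotropic H\"older classes]
For $\beta,L>0$, let $\beta_l:=\beta/\rho_l$ and $j_l:=\lceil\beta_l\rceil-1$. The class $\HH(\beta,L)$ consists of the functions $m:\R^d\to[-L,L]$ such that, for each $l$, the derivative $\partial_l^{j_l}m$ is H\"older in $x_l$ with exponent $\beta_l-j_l$ and constant $L$.

The model $\M(\beta,L)$ consists of all triples made of $m\in\HH(\beta,L)$, a design satisfying (A1) and a response noise satisfying (A3). The Gaussian model $\G(\beta,L)$ is the submodel in which $\eps$ is $\mathcal N(0,s^2)$ and independent of $X$.
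\end{definition}

Every vector $(\beta_1,\dots,\beta_d)$ corresponds to exactly one pair $(\rho,\beta)$. We use the standard embedding $\HH(\beta,L)\subset\HH(\alpha,CL)$ for $\alpha\le\beta$.

\subsection{Rates for honest confidence intervals}

For $\nu>1/2$, set
$$e(\beta):=\min\left\{\frac12,\ \frac{4\nu+1+(8\nu-2)\beta}{(2\nu+1)(4\nu+1)+8\nu\beta}\right\}.$$
This function increases strictly until it reaches $1/2$ at $\beta=\nu+1/4$. If $\alpha<\nu-1/2$, the threshold \eqref{threshold} lies in $(\alpha,\nu+1/4)$ and solves $e(\beta)=(2\alpha+1)/(2\alpha+2\nu+1)$. Define
$$\kappa(\alpha,\beta):=\kappa(\alpha)\quad\text{if }\beta\le\beta^*(\alpha),\qquad \kappa(\alpha,\beta):=\frac{\alpha\,e(\beta)}{2\alpha+1}\quad\text{if }\beta\ge\beta^*(\alpha).$$
Thus $\kappa(\alpha,\beta)>\kappa(\alpha)$ if and only if $\beta>\beta^*(\alpha)$.

\begin{Th}\label{thupper}
Let $A$ be large enough, depending only on $r$, $\chi$ and the constants defining $\M(\alpha,L)$. Then, for large $n$,
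$$\inf_{\M(\alpha,L)}\P\big(m(x_0)\in\hat I\big)\ge1-n^{-3}.$$
For every $\beta\ge\alpha$ there is a constant $C$ such that, for large $n$,
$$\inf_{\M(\beta,L)}\P\left(|\hat I|\le C\Big(\frac{\log n}{n}\Big)^{\kappa(\alpha,\beta)}\right)\ge1-n^{-3}.$$
\end{Th}

The interval does not depend on $\beta$. When $\alpha<\nu-1/2$ and $\beta\ge\nu+1/4$, the exponent is $\alpha/(4\alpha+2)$ and no longer involves the degree of ill-posedness. The next theorem gives the converse.

\begin{Th}\label{thlower}
The following statements hold for large $n$.
\begin{itemize}
\item[(i)] Let $\alpha\le\beta<\beta^*(\alpha)$. There is $c>0$ such that every interval $I$ with coverage at least $3/4$ over $\G(\alpha,L)$ satisfies
$$\sup_{\G(\beta,L)}\P\big(|I|\ge c\,n^{-\kappa(\alpha)}\big)\ge1/3.$$
\item[(ii)] Let $\beta\ge\beta^*(\alpha)$ and $\eta>0$. Every interval $I$ with coverage at least $3/4$ over $\M(\alpha,L)$ satisfies
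$$\sup_{\M(\beta,L)}\P\big(|I|\ge n^{-\kappa(\alpha,\beta)-\eta}\big)\ge1/3.$$
If $\kappa(\alpha,\beta)\ge\alpha/(8\alpha+2)$, the same holds with $\G$ in place of $\M$ throughout.
\end{itemize}
\end{Th}

So $\kappa(\alpha,\beta)$ is the optimal exponent in $\M$ for all values of the parameters. In the Gaussian model the threshold is always exact. The exponent is exact there as well if $\alpha\ge(2\nu-1)/6$ or $\beta\ge\nu+1/4$, since either condition implies $\kappa(\alpha,\beta)\ge\alpha/(8\alpha+2)$.

\subsection{The price of adaptation for $m(\cdot)$}

For an estimator $\tilde m$ of $m(x_0)$ and a model $\mathcal C$, write $\mathrm{R}(\tilde m,\mathcal C):=\sup_{\mathcal C}\big(\E|\tilde m-m(x_0)|^2\big)^{1/2}$.

\begin{Th}\label{thadapt}
\begin{itemize}
\item[(i)] The minimax risk over $\G(\alpha,L)$, and over $\M(\alpha,L)$, is of order $n^{-\kappa(\alpha)}$.
\item[(ii)] Let $\alpha_1<\dots<\alpha_J$ satisfy $\alpha_{j+1}>\beta^*(\alpha_j)$ for all $j<J$. There is an estimator $\tilde m$ such that
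$$\mathrm{R}\big(\tilde m,\M(\alpha_j,L)\big)\le C\,n^{-\kappa(\alpha_j)},\qquad j=1,\dots,J.$$
\item[(iii)] Let $\alpha<\beta<\beta^*(\alpha)$. If $\mathrm{R}(\tilde m,\G(\beta,L))\ll n^{-\kappa(\alpha)}$, then for some $c>0$ and all large $n$,
$$\mathrm{R}\big(\tilde m,\G(\alpha,L)\big)\ge c\Big(\frac{\log n}{n}\Big)^{\kappa(\alpha)}.$$
\end{itemize}
\end{Th}

\begin{Remark}
An estimator which is minimax up to logarithms on an interval of indices satisfies the hypothesis of (iii) at every $\alpha$ other than the right endpoint. This proves the conjecture of \cite{CHPR} in every dimension. Our lower bounds use one fixed design, which is constant on the support of all the functions $m$ involved. They therefore apply to the product $mf_X$ as well.
\end{Remark}

\subsection{Gaussian errors in the covariates}

When $g$ is Gaussian, moments of high order can be used, and the adaptation becomes almost complete.

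\begin{Th}\label{thgauss}
Replace (A2) by the assumption that $g$ is a Gaussian density, and let $0<\alpha<\beta_{\max}$. There is a band $\hat m(\cdot)\pm\hat\Delta$ such that
$$\inf_{\G(\alpha,L)}\P\Big(\sup_{x\in[0,1]^d}|\hat m(x)-m(x)|\le\hat\Delta\Big)\to1$$
and, for every $\beta\in[\alpha,\beta_{\max}]$,
$$\inf_{\G(\beta,L)}\P\left(\hat\Delta\le C\Big(\frac{\log\log n}{\sqrt{\log n}}\Big)^{\min_l\beta_l}\right)\to1 .$$
\end{Th}

Up to the power of $\log\log n$, this is the best possible rate even for estimation with known $\beta$, as soon as (A1) allows a Gaussian design. Indeed, take such a design and $m_\pm(x)=\pm cT^{-\beta_l}\sin(Tx_l)$. Given $W$, the variable $X_l$ is Gaussian with a fixed variance, so $TX_l$ is uniform modulo $2\pi$ up to $Ce^{-cT^2}$ in total variation. The two laws of $(W,Y)$ are thus within $o(1/n)$ of each other when $T$ is a large multiple of $\sqrt{\log n}$.

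\begin{Remark}
We do not decide whether the logarithm is needed at $\beta=\beta^*(\alpha)$, or whether the factor $\log\log n$ in Theorem \ref{thgauss} can be removed. In the Gaussian model, the exact exponent for $\beta\ge\beta^*(\alpha)$ remains open when $\kappa(\alpha,\beta)<\alpha/(8\alpha+2)$. Our gains rely on an unbiased observation of $m^2(X)$, and we claim nothing for unknown $s$. In the proof of Theorem \ref{thupper}, $Y^2-s^2$ may be replaced by $Y(Y-1)$ for Poisson responses, or by $YY'$ for two conditionally independent responses.
\end{Remark}

\section{Numerical values}\label{secnum}

Table \ref{table} evaluates the exponents for Laplace errors ($\nu=2$) and $d=1$. The entries come from the formulas above, not from simulations. By Theorem \ref{thlower}, all of them are optimal in the Gaussian model.

\begin{table}[!h]
\centering
\begin{tabular}{c|c|c|ccc}
$\alpha$ & $\beta^*(\alpha)$ & $\kappa(\alpha)$ & $\kappa(\alpha,1)$ & $\kappa(\alpha,2)$ & $\kappa(\alpha,\beta)$, $\beta\ge9/4$\\ \hline
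$1/2$ & $9/13$ & $1/12$ & $23/244$ & $37/308$ & $1/8$\\
$1$ & $36/25$ & $1/7$ & $1/7$ & $37/231$ & $1/6$\\
$3/2$ & $\infty$ & $3/16$ & & $3/16$ & $3/16$
\end{tabular}
\caption{Thresholds and exponents for Laplace errors.}\label{table}
\end{table}

For instance, a single estimator attains $n^{-1/12}$, $n^{-1/7}$ and $n^{-2/9}$ on the classes of indices $1/2$, $1$ and $2$. No estimator attains the minimax rates for both indices $1$ and $1.4$.

\section{Proofs}\label{secproofs}

\subsection{Proofs of theorems}

The theorems follow from the propositions of Section \ref{secprop} and the lemmas of Section \ref{secapp}. The letters $c$ and $C$ denote positive constants which do not depend on $n$, on the volumes, or on the element of the model.

\subsubsection{Proof of Theorem \ref{thupper}}
\begin{proof}
By Propositions \ref{proplocal} and \ref{propT} and Markov's inequality, each interval \eqref{basic} contains $m(x_0)$ with probability at least $0.9$ if $A$ is large. The groups are independent. By Hoeffding's inequality, fewer than $3G/4$ of them cover with probability at most $e^{-0.045G}\le n^{-4}$. There are at most $(1+\log_2n)^2$ admissible pairs, which proves the coverage.

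If $\beta\le\beta^*(\alpha)$, take $B=\Omega\asymp n'^{-1/(2\alpha+2\nu+1)}$. All the corresponding intervals have length at most $Cn'^{-\kappa(\alpha)}$.

If $\beta>\beta^*(\alpha)$, the embedding allows us to assume $\beta\le\nu+1/4$. Take $B$, $\Omega$ and $E$ as in Lemma \ref{lemscales} with $n'$ in place of $n$, and change $B$ and $\Omega$ by bounded factors to make them admissible. By Propositions \ref{propT} and \ref{propsize}, $\hat T+A\hat\Gamma\le CE$ with probability at least $0.9$. By Lemma \ref{lemscales}, the length of \eqref{basic} is then at most $CE^{\alpha/(2\alpha+1)}=Cn'^{-\kappa(\alpha,\beta)}$.

In both cases, with probability at least $1-n^{-3}$, more than half of the $G$ intervals are that short. Two retained points lie together in at least half of the intervals, hence in a short one. Since $n'\asymp n/\log n$, the bound on $|\hat I|$ follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{thlower}}
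\begin{proof}
Apply Proposition \ref{prophide}, using case (a) with $nV^{2\alpha+2\nu+1}$ equal to a small constant for (i), and case (b) for (ii). In case (b), $nV^{2\alpha+2\nu+1}\to0$. In both cases $|\bar P_1(\mathcal A)-\bar P_0(\mathcal A)|\le1/6$ for all events $\mathcal A$ and large $n$. Coverage gives $\bar P_0(0\in I)\ge3/4$ and $\bar P_0(H\in I)\ge3/4-1/6$. Hence $\bar P_0(|I|\ge H)\ge1/3$. Since $H=c_0V^\alpha$ and $\bar P_0$ is a mixture over the model of index $\beta$, both statements follow.
\end{proof}

\subsubsection{Proof of Theorem \ref{thadapt}}
\begin{proof}
(i) Compute $\hat P_0(x_0)$ on the whole sample with $B=n^{-1/(2\alpha+2\nu+1)}$, and project it on $[-L,L]$. By Proposition \ref{proplocal}, this estimator $\hat m_\alpha$ has risk at most $Cn^{-\kappa(\alpha)}$ over $\M(\alpha,L)$. The previous proof, with $\beta=\alpha$, gives two mixtures over $\G(\alpha,L)$ at total variation distance at most $1/6$, whose values at $x_0$ differ by $cn^{-\kappa(\alpha)}$. This gives the lower bound.

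(ii) Choose $L'\ge L$ such that $\HH(\alpha_i,L)\subset\HH(\alpha_j,L')$ whenever $j\le i$. Let $I_j$ be the interval of Theorem \ref{thupper} for $(\alpha_j,L')$. Put $\tilde m_J:=\hat m_{\alpha_J}$ and proceed downwards. If $I_j$ is nonempty and $|I_j|\le n^{-\kappa(\alpha_j)}$, let $\tilde m_j$ be the projection of $\tilde m_{j+1}$ on $I_j$. Otherwise let $\tilde m_j:=\hat m_{\alpha_j}$. Our estimator is $\tilde m:=\tilde m_1$.

Consider an element of $\M(\alpha_i,L)$. For $j<i$ we have $\kappa(\alpha_j,\alpha_i)>\kappa(\alpha_j)$. So, outside an event of probability $2Jn^{-3}$, $m(x_0)\in I_j$ for $j\le i$ and $|I_j|\le n^{-\kappa(\alpha_j)}$ for $j<i$. Projecting on an interval which contains $m(x_0)$ does not increase the error. Therefore
$$|\tilde m_1-m(x_0)|\le|\tilde m_i-m(x_0)|\le n^{-\kappa(\alpha_i)}+|\hat m_{\alpha_i}-m(x_0)|.$$
On the exceptional event the error is at most $2L'$. We conclude by (i).

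(iii) Apply Proposition \ref{prophide}(a) with $nV^{2\alpha+2\nu+1}=c_1\log n$, and let $\mathcal A:=\{|\tilde m|\ge H/2\}$. The hypothesis and Markov's inequality give $\bar P_0(\mathcal A)\le n^{-\eta}$ for large $n$, where $\eta>0$ does not depend on $c_1$. If $c_1$ is small, \eqref{hide} gives $\bar P_1(\mathcal A)\to0$. So, under $\bar P_1$, the error is at least $H/2\asymp(\log n/n)^{\kappa(\alpha)}$ with probability tending to $1$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thgauss}}
\begin{proof}
Take an integer $r\ge\beta_{\max}/\min_l\rho_l$, and let $k$ be the smallest even integer above $\log\log n$. Let $T:=c\sqrt{\log n}$, with $c$ so small that $|\F g|\ge n^{-1/8}$ on $[-T,T]^d$. Put
$$h:=\frac{(r+1)k}{T},\qquad\omega(x):=\prod_l\Big(\frac{\sin x_l}{x_l}\Big)^{(r+1)k},\qquad\text{so that}\quad0\le\omega(x)\le C^k\langle x\rangle^{-(r+1)k}.$$
For $x\in[0,1]^d$ and $|\theta|\le C_0$, with $C_0$ as in Lemma \ref{lempoly}, define
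$$\mathcal R(x,\theta):=\E\left[\Big(m(X)-\theta\cdot U\Big(\frac{X-x}{h}\Big)\Big)^k\omega\Big(\frac{X-x}{h}\Big)\right]=\sum_{j=0}^k\E\big[m(X)^ju_j(X)\big].$$
The functions $u_j$ come from the binomial formula. They satisfy $\|u_j\|_1\le C^k$, and their Fourier transforms vanish outside $[-T,T]^d$.

Let $\mathsf h_j(y):=\E(y+\mathrm i sZ)^j$ with $Z$ standard normal. Then $\E[\mathsf h_j(Y)|X]=m(X)^j$ and $\E\,\mathsf h_j(Y)^2\le(Ck)^k$. Let $\hat{\mathcal R}(x,\theta)$ be the empirical mean of $\sum_j\mathsf h_j(Y)\D u_j(W)$, and let $\xi_j(t)$ be the centered empirical mean of $\mathsf h_j(Y)e^{\mathrm i t\cdot W}$. We have
$$\E\sup_{x,\theta}|\hat{\mathcal R}-\mathcal R|\le C^kn^{1/8}\sum_{j=0}^k\int_{[-T,T]^d}\E|\xi_j(t)|\,dt\le n^{-3/8+o(1)}.$$
So $\sup|\hat{\mathcal R}-\mathcal R|\le n^{-1/4}$ with probability tending to $1$, and we work on this event. Let $\hat\theta(x)$ minimize $\hat{\mathcal R}(x,\cdot)$, and set
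$$\hat m(x):=\hat\theta(x)\cdot U(0),\qquad\hat S:=\sup_x\big(\hat{\mathcal R}(x,\hat\theta(x))+n^{-1/4}\big)_+^{1/k},\qquad\hat\Delta:=A\hat S+(\log n)^{-r}.$$

Let $m\in\HH(\alpha,L)$ and suppose that $D:=|\hat m(x)-m(x)|\ge(\log n)^{-r}$. The function $m$ is H\"older of order $\min(\alpha,1)$, and the fitted polynomial is $C/h$-Lipschitz within distance $h$ of $x$. Hence, for a large constant $C'$, the residual is at least $D/2$ in absolute value, and the weight is at least $1/2$, within distance $(\log n)^{-C'}$ of $x$. It follows that
$$\hat S^k\ge\mathcal R(x,\hat\theta(x))\ge c\,(D/2)^k(\log n)^{-dC'}.$$
As $(\log n)^{1/k}\le e$, we get $D\le A\hat S$ for a suitable constant $A$. This proves the coverage.

If $m\in\HH(\beta,L)$, the polynomial of Lemma \ref{lempoly} gives $\min_\theta\mathcal R(x,\theta)\le(Ch^{\min_l\beta_l})^k$. Thus $\hat S\le Ch^{\min_l\beta_l}+(2n^{-1/4})^{1/k}$, and the last term is smaller than any power of $1/\log n$.
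\end{proof}

\subsection{Statements and proofs of auxiliary results}

From now on we translate the coordinates so that $x_0=0$.

\subsubsection{Statements and proofs of propositions}\label{secprop}

In the first three propositions, (A1)--(A3) hold, $|m|\le L$, $B\le\Omega\le\Omega_0$ and $\sigma\le1$. Sums over $i$ run over the indices with $\chi_i\neq0$, of which there are at most $C\Omega/B$. Proposition \ref{proplocal} describes the local estimators.

\begin{Prop}\label{proplocal}
Let $\zeta_i:=\hat\mu_i-\hat M_i\theta_i$ and write $e_i:=\hat\theta_i-\theta_i=M_i^{-1}\zeta_i+R_i$. For all deterministic vectors $c_i$,
\begin{equation}\label{moments}
\E|e_i|^2\le C\sigma^2,\qquad\E|R_i|^2\le C\sigma^4,\qquad\E\Big(\sum_ic_i\cdot\zeta_i\Big)^2\le C\sigma^2\sum_i|c_i|^2.
\end{equation}
If $m\in\HH(\alpha,L)$, then $|P_0(0)-m(0)|\le C\min\{B^\alpha,\En^{\alpha/(2\alpha+1)}\}$.
\end{Prop}
\begin{proof}
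By Lemma \ref{lemD}, $\hat M_i$ and $\hat\mu_i$ are unbiased. Their entries are means of variables with second moment at most $CB^{-2\nu-1}$ and fourth moment at most $CB^{-4\nu-3}$. So $D_i:=\|\hat M_i-M_i\|+|\hat\mu_i-\mu_i|$ satisfies
$$\E D_i^4\le C\sigma^4\Big(1+\frac1{n'B}\Big)\le C\sigma^4.$$
Note that $|\theta_i|\le C$ and $|\zeta_i|\le CD_i$. When $\hat M_i$ is inverted, $e_i=\hat M_i^{-1}\zeta_i$ and $R_i=\hat M_i^{-1}(M_i-\hat M_i)M_i^{-1}\zeta_i$. Otherwise $e_i=-\theta_i$ and $D_i\ge\lambda_0/2$. In both cases $|e_i|\le CD_i$ and $|R_i|\le CD_i^2$, which gives the first two bounds. The third follows from Lemma \ref{lemD} applied to $\sum_i\varphi_i\,c_i\cdot U_i$ and $\sum_i\varphi_iP_i\,c_i\cdot U_i$, because the $\zeta_i$ are centered and the supports of the $\varphi_i$ have bounded overlap.

For the bias, let $\En_0:=\int(m-P_0)^2\varphi_0f_X$. Then $\En_0\le\En$, and $\En_0\le C_1B^{2\alpha+1}$ by Lemma \ref{lempoly}. For $V\le B$, consider the box with sides $V^\rho$ centered at $0$. On this box $\varphi_0f_X\ge c$, and $|m-P|\le CV^\alpha$ for some $P\in\mathcal P$. The equivalence of norms on $\mathcal P$, applied to $P-P_0$ after rescaling, gives
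$$|m(0)-P_0(0)|\le C\big(V^\alpha+\sqrt{\En_0/V}\big).$$
Take $V=(\En_0/C_1)^{1/(2\alpha+1)}$, or let $V\to0$ if $\En_0=0$.
\end{proof}

Proposition \ref{propT} uses no smoothness of $m$. This is why the interval is honest.

\begin{Prop}\label{propT}
We have $\E\big[|\hat T-\En|/\hat\Gamma\big]\le C$.
\end{Prop}
\begin{proof}
Condition on the first two blocks. By Lemma \ref{lemD}, the standard deviation of $\hat T$ is at most $C\hat\Gamma$. Since $m-P_i$ is orthogonal to $\mathcal P$ for the weight $\varphi_if_X$, the mean of $\hat T$ is
$$\sum_i\chi_i\int(m-\hat P_i)(m-\hat P_i')\varphi_if_X=\En+B\sum_i\chi_i\,e_i\cdot M_ie_i',$$
where primes refer to the second block. Now
$$e_i\cdot M_ie_i'=\zeta_i\cdot e_i'+R_i\cdot\zeta_i'+R_i\cdot M_iR_i'.$$
For the first two terms, apply the last bound in \eqref{moments} conditionally on the other block. For the third, use the Cauchy--Schwarz inequality. This yields
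$$\E\Big|B\sum_i\chi_i\,e_i\cdot M_ie_i'\Big|\le CB\Big((\sigma^2+\sigma^3)\sqrt{\Omega/B}+\sigma^4\Omega/B\Big)\le C\big(\sigma^2\sqrt{\Omega B}+\sigma^4\Omega\big).$$
The last bracket is deterministic and at most $\hat\Gamma$.
\end{proof}

Proposition \ref{propsize} shows that the bound on the bias is small at smooth functions.

\begin{Prop}\label{propsize}
Let $\beta^*(\alpha)\le\beta\le\nu+1/4$ and $m\in\HH(\beta,L)$. Let $B$, $\Omega$ and $E$ be as in Lemma \ref{lemscales} for the sample size $n'$, up to bounded factors, with $(B,\Omega)$ admissible. Then $\En+\E\hat\Gamma\le CE$.
\end{Prop}
\begin{proof}
Lemmas \ref{lempoly} and \ref{lemscales} give $\En\le C\Omega B^{2\beta}\le CE$ and $\sigma^2\sqrt{\Omega B}+\sigma^4\Omega\le CE$. It remains to bound the $\|F_k\|_{(\nu)}$. We use the notation $[u]_v$ of Lemma \ref{lemD}.

Differentiating a B-spline series replaces its coefficients by their finite differences. Hence $[F_2]_\Omega\le C$. The support of $F_2$ has volume at most $C\Omega$, so $\|F_2\|_{(\nu)}\le C\Omega^{1/2-\nu}$.

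For dyadic $v$, let $P_{v,i}$ be the polynomial of Lemma \ref{lempoly} with center $v^\rho i$ and $h=v^\rho$. Put $m_v:=\sum_{i\in\Z^d}\varphi(\cdot/v^\rho-i)P_{v,i}$. Two neighbouring polynomials, of levels $v$ or $2v$, differ by at most $Cv^\beta$ on a box with sides $Cv^\rho$. The same is then true of their rescaled derivatives. Since the translates of $\varphi$ sum to $1$, we obtain
$$[m_v]_v\le C,\qquad[m_v^k-m_{2v}^k]_v\le Cv^\beta\quad(k=1,2).$$
We telescope over dyadic $v$ between $B$ and $\Omega$ and apply Lemma \ref{lemD}:
$$\|F_2m_B^k\|_{(\nu)}\le C\sqrt\Omega\Big(\Omega^{-\nu}+\sum_vv^{\beta-\nu}\Big)\le C\Omega^{1/2-\nu}.$$
Here we used $v^{\beta-\nu}=v^{\vartheta/4}v^{-\nu(1-\vartheta)}\le Cv^{\vartheta/4}\Omega^{-\nu}$ for $v\ge B$.

The polynomial $P_i-P_{B,i}$ is the weighted projection of $m-P_{B,i}$, so its coefficients in the basis $U_i$ are at most $CB^\beta$. On the support of $\varphi_i$ we thus have
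$$[\hat P_i+\hat P_i'-2m_B]_B+[\hat P_i\hat P_i'-m_B^2]_B\le C\big(B^\beta+|e_i|+|e_i'|+|e_i||e_i'|\big).$$
Since $B^\beta\le C\sigma$, Lemma \ref{lemD} and \eqref{moments} give
$$\E\|F_1-2F_2m_B\|_{(\nu)}+\E\|F_0-F_2m_B^2\|_{(\nu)}\le CB^{-\nu}\sigma\sqrt\Omega .$$
Altogether, $n'^{-1/2}\sum_k\E\|F_k\|_{(\nu)}\le C(n'^{-1/2}\Omega^{1/2-\nu}+\sigma^2\sqrt{\Omega B})\le CE$.
\end{proof}

All the lower bounds come from the next proposition.

\begin{Prop}\label{prophide}
Consider one of the following cases.
\begin{itemize}
\item[(a)] $\alpha\le\beta<\beta^*(\alpha)$, the model is $\G$, and $nV^{2\alpha+2\nu+1}$ equals $c_1$ or $c_1\log n$ for a constant $c_1>0$.
\item[(b)] $\beta\ge\beta^*(\alpha)$ and $V=n^{-\kappa(\alpha,\beta)/\alpha-\eta}$ for a small $\eta>0$. The model is $\M$, or it is $\G$ and $\kappa(\alpha,\beta)\ge\alpha/(8\alpha+2)$.
\end{itemize}
There are constants $c_0$ and $C$, not depending on $c_1$, and for large $n$ two finite mixtures $\bar P_0$, $\bar P_1$ of laws of the sample in the model, with the following properties. Under $\bar P_0$, $m\in\HH(\beta,L)\cap\HH(\alpha,L)$ and $m(0)=0$. Under $\bar P_1$, $m\in\HH(\alpha,L)$ and $m(0)=H:=c_0V^\alpha$. Uniformly over events $\mathcal A$,
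\begin{equation}\label{hide}
|\bar P_1(\mathcal A)-\bar P_0(\mathcal A)|\le\Big\{\big(e^{CnV^{2\alpha+2\nu+1}}-1\big)\bar P_0(\mathcal A)\Big\}^{1/2}+o(1).
\end{equation}
\end{Prop}
\begin{proof}
In the main case, the smooth functions are arrays of low plateaus with random signs. The rough functions carry spikes in addition, and their plateaus are modified so as to cancel the even powers of the spikes at all visible frequencies.

\paragraph{Step 1: reduction to the powers of $m$.}
Fix a design satisfying (A1), equal to $c_f$ on the cube, with $f_X(x)\ge c\langle x\rangle^{-2}$ everywhere. Let $\phi$ be the $\mathcal N(0,s^2)$ density. When $m(X)=z$, we give $Y$ the conditional density $\phi(y)\big(1+\sum_{k\ge1}z^kq_k(y)\big)$, with the following choices.
\begin{itemize}
\item In $\G$, this is the Hermite expansion of $\phi(y-z)$. Then $q_1(y)=y/s^2$ and $\int q_k^2\phi=s^{-2k}/k!$.
\item In $\M$, we take $q_k=0$ for $k\ge3$, a bounded odd $q_1$ with $\int yq_1\phi=1$, and a bounded even $q_2$ with $\int q_2\phi=0$ and $\int y^2q_2\phi=1$. For small $z$ this is a density with mean $z$ and variance $s^2$, and (A3) holds.
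\end{itemize}
All our functions $m$ will be bounded by $CH$ and supported in a small fixed neighbourhood $\mathcal U$ of $0$. With $f_W=g*f_X$, the density of $(W,Y)$ is
\begin{equation}\label{expansion}
p_m(w,y)=\phi(y)\Big(f_W(w)+c_f\sum_{k\ge1}q_k(y)\,(g*m^k)(w)\Big).
\end{equation}
Keeping only the contribution of $X\notin\mathcal U$, we get
$$p_m(w,y)\ge c\,\phi(y)\langle w\rangle^{-2}\,\E\big[\langle\delta\rangle^{-2}\mathbf 1\{w-\delta\notin\mathcal U\}\big].$$
As $\delta$ has a density, the expectation is bounded below uniformly in $w$ if $\mathcal U$ is small. So $p_m\ge2p_*$, where $p_*:=c'\phi(y)\langle w\rangle^{-2}$. Write $\|p\|_*^2:=\int p^2/p_*$.

For $u$ supported in $\mathcal U$, Plancherel's formula and (A2) give
$$\int(g*u)^2\langle w\rangle^2dw\le C\sum_{j\in\{0,1\}^d}\|x^ju\|_{(-\nu)}^2\le C\|u\|_{(-\nu)}^2.$$
Indeed, multiplication by a fixed smooth compactly supported function is bounded for $\|\cdot\|_{(-\nu)}$, by $\langle t+t'\rangle\le\langle t\rangle\langle t'\rangle$ and Young's inequality. Therefore, for functions $u_k$ supported in $\mathcal U$,
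\begin{equation}\label{transfer}
\Big\|\phi\sum_{k\ge1}q_k\,(g*u_k)\Big\|_*\le\sum_{k\ge1}C^k\|u_k\|_{(-\nu)}.
\end{equation}
We also recall that, for two densities $p\ge p_*$ and $p+\Delta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{chi2}
\big|(p+\Delta)^{\otimes n}(\mathcal A)-p^{\otimes n}(\mathcal A)\big|\le\Big\{\big(e^{n\|\Delta\|_*^2}-1\big)\,p^{\otimes n}(\mathcal A)\Big\}^{1/2}.
\end{equation}

Fix an integer $K\ge\nu$. Let $\psi$ be smooth, supported in $(-\frac12,\frac12)$, with $\psi(0)=1$ and with vanishing moments of orders $0,\dots,K-1$. The spike is $S(x):=H\prod_l\psi(x_l/h_l)$, where $h:=V^\rho$. Bounding $\langle t\rangle^{-1}$ by $\prod_l|t_l|^{-1}$ and rescaling, we get
\begin{equation}\label{spike}
\|S\|_{(-\nu)}\le CHV^{\nu+1/2},\qquad\|S^k\|_{(-\nu)}\le(CH)^kV^{\nu'+1/2}
\end{equation}
for any $\nu'\in[0,\nu]$ with $\nu'<1/2$. If $\nu>1/2$, the second bound also holds for $\nu'=1/2$, because then $\|u\|_{(-\nu)}\le C\|u\|_1$.

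\paragraph{Step 2: cases where two functions suffice.}
Take $m=0$ and $m=S$, with $c_0$ small. If $\alpha\ge\nu-1/2$, use \eqref{spike} with $\nu'=(\nu-\alpha)_+$. Then \eqref{transfer} gives $\|p_S-p_0\|_*^2\le CV^{2\alpha+2\nu+1}$, and \eqref{hide} follows from \eqref{chi2}. In case (b) with $\beta\ge\nu+1/4$, we have $H^2V\ll n^{-1/2}$ and $\alpha<\nu-1/2$. Taking $\nu'=1/2$ gives $n\|p_S-p_0\|_*^2\to0$, and \eqref{hide} follows again.

From now on, $\alpha<\nu-1/2$ and $\beta<\nu+1/4$.

\paragraph{Step 3: choice of the scales.}
We choose a set $\K=\{2,4,\dots,2J\}$, a height $a$ and volumes $B$ and $\Omega_k$ such that, for all $k\in\K$,
\begin{equation}\label{cond0}
V\ll B\ll1,\quad B\le\Omega_k,\quad a\ll H,\quad a\le c_0B^\beta,\quad a^2\ll\frac1{nB^{2\nu+1}}\le1,
\end{equation}
\begin{equation}\label{cond1}
H^kV\,\Omega_k^{\nu-1/2}\ll n^{-1/2},\qquad H^kV\ll a^k\Omega_k,\qquad\Big(\frac Ha\Big)^{2k}\frac{V^2}{\Omega_k}\ll\frac{1}{n^2a^4B^{4\nu+1}}.
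\end{equation}
In the model $\G$ we also require
\begin{equation}\label{cond2}
H^{2J+2}V\ll n^{-1/2}.
\end{equation}

In case (a), let $\gamma:=2\alpha/(2\nu-1)\in(0,1)$. Up to constants and logarithms, $H=V^{(\nu-1/2)\gamma}$ and $n^{-1}=V^{2\nu+1+(2\nu-1)\gamma}$. Let $J$ be the largest integer with $(2J-1)\gamma\le1$. For a small $\eta>0$, put
$$a:=V^{\nu\gamma-\eta},\qquad B:=V^{1-\gamma/(4\nu+1)+\eta},\qquad\Omega_k:=V^{1-(k-1)\gamma+\eta}.$$
At $\eta=0$ we have $a=B^{\beta^*(\alpha)}\ll B^\beta$ and, up to logarithms, $(nB^{2\nu+1})^{-1}=V^{8\nu^2\gamma/(4\nu+1)}$. So each relation in \eqref{cond0} holds with a polynomial margin at $\eta=0$, and persists for small $\eta$. In \eqref{cond1}, the ratios of the left sides to the right sides are, up to logarithms, powers of $V$ with the positive exponents
$$(\nu-\tfrac12)\eta,\qquad(\tfrac k2-1)\gamma+(k-1)\eta,\qquad(4\nu+2k-4)\eta .$$
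In \eqref{cond2} the exponent is $(\nu-\frac12)((2J+1)\gamma-1)>0$.

In case (b), let $J=1$, take $B$ and $\Omega_2=\Omega$ from Lemma \ref{lemscales}, and put $a:=c_0B^\beta$. Here $V=V_0n^{-\eta}$, and that lemma gives \eqref{cond0} for small $\eta$. By \eqref{balance}, each relation in \eqref{cond1} reduces to $H^2V\ll E$, which holds. Finally, \eqref{cond2} holds when $\kappa(\alpha,\beta)\ge\alpha/(8\alpha+2)$.

\paragraph{Step 4: the two families of functions.}
Let $N:=2J+2$ and $b:=B^\rho$. For $k\in\K$, let $\lambda_k$ be the measure of Lemma \ref{lemfilter} for $\Omega=\Omega_k$, and put $\Lambda_k:=\lambda_k*S^k$. If the exponent $\eta'$ in that lemma is small, the first relation in \eqref{cond1} gives
\begin{equation}\label{cancel}
\|S^k-\Lambda_k\|_{(-\nu)}\ll n^{-1/2}.
\end{equation}
The translates of $S$ by $h\Z^d$ have disjoint supports. Hence
$$\|\Lambda_k\|_1\le CH^kV,\qquad\|\Lambda_k\|_2^2\le\frac{CH^{2k}V^2}{\Omega_k},\qquad h_l^j\|\partial_l^j\Lambda_k\|_\infty\le\frac{C_jH^kV}{\Omega_k}\ll a^k.$$
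The map $z\in\R^J\mapsto\big(\sum_{j=1}^J(j+z_j)^k\big)_{k\in\K}$ has Jacobian matrix $(kj^{k-1})$ at $0$. Up to nonzero factors on rows and columns, this is a Vandermonde matrix in the $j^2$, so it is invertible. The inverse function theorem gives a smooth $z:\R^d\to\R^J$, vanishing wherever all the $\Lambda_k$ vanish, such that
\begin{equation}\label{solve}
a^k\sum_{j=1}^J\big\{(j+z_j(x))^k-j^k\big\}=-\Lambda_k(x),\qquad k\in\K.
\end{equation}
Moreover $|z|\le C\sum_k|\Lambda_k|/a^k$. With the chain rule and \eqref{cond1}, we get
\begin{equation}\label{zbounds}
h_l^j\|\partial_l^jz\|_\infty\to0\ \ (j\ge0),\qquad\|z\|_1\le C\Big(\frac Ha\Big)^{2J}V,\qquad\|z\|_2^2\ll\frac{1}{n^2a^4B^{4\nu+1}}.
\end{equation}

Let $\mathcal I$ be the set of $i\in\Z^d$ for which the block $b\,(N^Ki+[-\frac12,N^K-\frac12]^d)$ lies in $\mathcal U$. For $\tau\in\{-1,1\}^{\mathcal I}$ and $\epsilon\in\{0,1\}$, define
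$$u_0^\epsilon:=\epsilon S,\qquad u_j^\epsilon(x):=a\big(j+\epsilon z_j(x)\big)\sum_{i\in\mathcal I}\tau_i\,\chi(x/b-N^Ki)\quad(1\le j\le J),$$
and $u^\epsilon_{J+1+j}:=-u^\epsilon_j$ for $0\le j\le J$. With the operator $\mathcal T$ of Lemma \ref{lemprouhet}, set
$$m_\tau^\epsilon:=\mathcal T(u_0^\epsilon,\dots,u_{N-1}^\epsilon).$$
The translates in this sum have disjoint supports, so $(m^\epsilon_\tau)^k=\mathcal T\big((u_0^\epsilon)^k,\dots,(u_{N-1}^\epsilon)^k\big)$. By Lemma \ref{lemfilter}(b), one of the functions $\chi(\cdot/b-N^Ki)$ equals $1$ at each point where $z\ne0$. Hence \eqref{solve} gives
\begin{equation}\label{sumk}
\sum_{j=0}^{N-1}\big\{(u_j^1)^k-(u_j^0)^k\big\}=2(S^k-\Lambda_k),\qquad k\in\K.
\end{equation}
We have $m_\tau^\epsilon(0)=\epsilon H$. For all $j\ge0$, we also have $|\partial_l^jm^0_\tau|\le C_jab_l^{-j}$ and $|\partial_l^jm_\tau^\epsilon|\le C_jHh_l^{-j}$. So, if $c_0$ is small, $m_\tau^0\in\HH(\beta,L)$ and $m_\tau^\epsilon\in\HH(\alpha,L)$. Let $\bar P_\epsilon$ be the average over $\tau$ of the laws of the sample under $m_\tau^\epsilon$.

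\paragraph{Step 5: comparison of the densities.}
By \eqref{expansion}, the density under $m_\tau^\epsilon$ has the form
$$p_\tau^\epsilon=p^\epsilon+\sum_{i\in\mathcal I}\tau_i\xi_i^\epsilon .$$
Here $\xi^\epsilon_i$ collects the odd powers of the plateaus of block $i$, and $p^\epsilon$ does not depend on $\tau$. For odd powers, the $N$ arguments of $\mathcal T$ sum to zero. Lemma \ref{lemprouhet}, with the $L_2$ bound, and \eqref{transfer} then give
\begin{equation}\label{odd}
\Big\|\sum_ic_i\xi_i^\epsilon\Big\|_*^2\le Ca^2B^{2\nu+1}\sum_ic_i^2,\qquad\sum_i\|\xi_i^1-\xi_i^0\|_*^2\le Ca^2B^{2\nu}\|z\|_2^2 .
\end{equation}

Let $\Delta_0$ be the term of $p^1$ which is linear in the spikes. By \eqref{spike}, $\|\Delta_0\|_*^2\le CV^{2\alpha+2\nu+1}$, where $C$ does not depend on $c_1$. We bound the other terms of $p^1-p^0$ through \eqref{transfer}.
\begin{itemize}
\item \emph{Odd powers $k\ge3$ of the spikes.} By Lemma \ref{lemprouhet} with the $L_1$ bound, their total contribution is at most $CH^2VB^{\nu-1/2}$. This is $\ll n^{-1/2}$ by \eqref{cond1}, since $B\le\Omega_2$.
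\item \emph{Powers $k\in\K$.} By Lemma \ref{lemprouhet} and \eqref{sumk}, each contributes at most
$$C\big(\|S^k-\Lambda_k\|_{(-\nu)}+H^kVB^{\nu-1/2}+a^2B^\nu\|z\|_2\big).$$
The first two terms are $\ll n^{-1/2}$ by \eqref{cancel} and \eqref{cond1}. For the third, \eqref{zbounds} and \eqref{cond0} give $na^4B^{2\nu}\|z\|_2^2\ll(nB^{2\nu+1})^{-1}\le1$.
\item \emph{Even powers $k>2J$.} These occur only in $\G$. We have $\|(m^1_\tau)^k-(m^0_\tau)^k\|_1\le C^k(H^kV+a^k\|z\|_1)\le(CH)^kV$. Their total contribution is $\ll n^{-1/2}$ by \eqref{cond2}.
\end{itemize}
Put $\Delta:=\Delta_0\mathbf 1\{|y|\le\log n\}$. The norm $\|\Delta-\Delta_0\|_*$ is smaller than any power of $1/n$, so
\begin{equation}\label{even}
\|p^1-p^0-\Delta\|_*\ll n^{-1/2}.
\end{equation}
The function $\Delta$ is odd in $y$. Where it is nonzero, $|\Delta|\le CH(\log n)\phi f_W$ and $p^0_\tau\ge\phi f_W/2$. Hence $p_\tau^0+\Delta$ is a probability density, and it is at least $p_\tau^0/2\ge p_*$.

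Let $\tilde P$ be the average of $(p_\tau^0+\Delta)^{\otimes n}$ over $\tau$. By \eqref{cond0}, $na^2B^{2\nu+1}\to0$, so Lemma \ref{lemmix} applies. With \eqref{odd}, \eqref{even} and \eqref{zbounds}, it gives
$$\|\bar P_1-\tilde P\|_1\le o(1)+C\big(n^2a^4B^{4\nu+1}\|z\|_2^2\big)^{1/2}\to0 .$$
Finally, \eqref{chi2} and Jensen's inequality bound $|\tilde P(\mathcal A)-\bar P_0(\mathcal A)|$ by the first term of \eqref{hide}.
\end{proof}

\subsubsection{Appendix}\label{secapp}

The first two lemmas are standard facts on approximation and deconvolution.

\begin{lemma}\label{lempoly}
Let $m\in\HH(\beta,L)$ with $\max_l\beta_l\le r$, let $x'\in\R^d$ and $h\in(0,1]^d$. There is $\theta$ with $|\theta|\le C_0=C_0(r,d,L)$ such that, for all $x\in\R^d$,
$$\Big|m(x)-\theta\cdot U\Big(\frac{x-x'}h\Big)\Big|\le C\Big\langle\frac{x-x'}h\Big\rangle^{r}\sum_lh_l^{\beta_l}.$$
For $h=v^\rho$ the last sum is $dv^\beta$.
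\end{lemma}
\begin{proof}
Take $x'=0$. Let $\Pi_l$ be Lagrange interpolation in $x_l$ at $r$ equispaced nodes of $[0,h_l]$. Then $|\Pi_lu(x)|$ is at most $C(1+|x_l|/h_l)^r$ times the maximum of $|u|$ at the nodes. Since $\Pi_l$ reproduces the Taylor polynomial in $x_l$, we get $|m-\Pi_lm|\le Ch_l^{\beta_l}(1+|x_l|/h_l)^r$. We conclude with $m-\Pi_1\cdots\Pi_dm=\sum_l\Pi_1\cdots\Pi_{l-1}(m-\Pi_lm)$.
\end{proof}

\begin{lemma}\label{lemD}
Assume (A1)--(A3) and $|m|\le L$. Let $u$ be compactly supported, with continuous derivatives $\partial^ju$ for $j\in\{0,\dots,r\}^d$. For $v\le1$, put $[u]_v(x):=\max_jv^{\rho\cdot j}|\partial^ju(x)|$. Then
$$\|u\|_{(\nu)}\le Cv^{-\nu}\|[u]_v\|_2,\qquad\|\D u\|_\infty\le Cv^{-\nu-1/2}\|[u]_v\|_2,$$
$$\E[\D u(W)\,|\,X,Y]=u(X),\qquad\E\big[(1+Y^4)\,\D u(W)^2\big]\le C\|u\|_{(\nu)}^2 .$$
\end{lemma}
\begin{proof}
We have $\langle t\rangle^\nu\le v^{-\nu}\langle v^\rho t\rangle^\nu$ and $\int|\F u|^2\langle v^\rho t\rangle^{2r}\le C\|[u]_v\|_2^2$, which gives the first bound. Since $\int\langle v^\rho t\rangle^{2\nu-2r}dt\le C/v$, the Cauchy--Schwarz inequality bounds $\int|\F u|\langle t\rangle^\nu$ and gives the second. The identity follows from Fubini's theorem and $\E e^{\mathrm i t\cdot\delta}=\F g(-t)$. For the last bound, use $\E[Y^4|X,\delta]\le C$, $f_W\le C_f$ and Plancherel's formula.
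\end{proof}

The next lemma balances the three sources of error in the bound on $\En$: the approximation of $m$, the preliminary fits and the deconvolution of $Y^2$.

\begin{lemma}\label{lemscales}
Let $\beta^*(\alpha)\le\beta\le\nu+1/4$. Put
$$\vartheta:=\frac{4\beta}{4\nu+1},\qquad B:=n^{-1/(2\nu+1+2\nu\vartheta)},\qquad\Omega:=B^{1-\vartheta},\qquad E:=n^{-e(\beta)},$$
as well as $\sigma:=(nB^{2\nu+1})^{-1/2}$ and $V_0:=E^{1/(2\alpha+1)}$. Then
\begin{equation}\label{balance}
\Omega B^{2\beta}=\sigma^2\sqrt{\Omega B}=n^{-1/2}\Omega^{1/2-\nu}=E.
\end{equation}
Moreover $\sigma^4\Omega\le E$, $V_0\le B$ and $B^\beta\ll\sigma\le V_0^\alpha$.
\end{lemma}
\begin{proof}
We have $\sigma=B^{\nu\vartheta}$ and $\beta=(\nu+\frac14)\vartheta$. All four quantities in \eqref{balance} equal $B^{1+(2\nu-1/2)\vartheta}$. The relations $\sigma^4\Omega\le E$ and $B^\beta\ll\sigma$ are read from the exponents. The condition $\beta\ge\beta^*(\alpha)$ means that $nV_0^{2\alpha+2\nu+1}\le1$. Hence
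$$n^{-1}B^{-2\nu}=\sigma^2B\le E\le n^{-1}V_0^{-2\nu}.$$
So $V_0\le B$ and $V_0^{2\alpha}=E/V_0\ge\sigma^2$.
\end{proof}

In the next two lemmas, $\nu>1/2$, $N\ge2$ and $K\ge\nu$ are fixed, $N$ and $K$ are integers, and $b=B^\rho$. Lemma \ref{lemprouhet} is a Fourier form of the construction of \cite{Prouhet}.

\begin{lemma}\label{lemprouhet}
For $i\in\{0,\dots,N^K-1\}^d$, let $\mathsf c(i)$ be the sum, modulo $N$, of all base-$N$ digits of all coordinates of $i$. For $u_0,\dots,u_{N-1}\in L_1\cap L_2$, put $\mathcal T(u_0,\dots,u_{N-1}):=\sum_iu_{\mathsf c(i)}(\cdot-bi)$. Then
$$\|\mathcal T(u_0,\dots,u_{N-1})\|_{(-\nu)}\le C\Big\|\sum_ju_j\Big\|_{(-\nu)}+C\sum_j\min\big\{B^\nu\|u_j\|_2,\ B^{\nu-1/2}\|u_j\|_1\big\}.$$
\end{lemma}
\begin{proof}
Write $u_j=\sum_\zeta\zeta^j\tilde u_\zeta$, where $\zeta$ runs over the $N$th roots of unity and $\tilde u_\zeta:=N^{-1}\sum_j\zeta^{-j}u_j$. In the Fourier transform of $\mathcal T(u_0,\dots,u_{N-1})$, the function $\F\tilde u_\zeta$ is multiplied by
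$$\sum_i\zeta^{\mathsf c(i)}e^{-\mathrm i t\cdot(bi)}=\prod_{l=1}^d\prod_{k=0}^{K-1}\sum_{j=0}^{N-1}\big(\zeta e^{-\mathrm i N^kb_lt_l}\big)^j .$$
For $\zeta=1$ this multiplier is bounded, which gives the first term. For $\zeta\ne1$, each inner sum vanishes at $t_l=0$, so the multiplier is at most $C\prod_l\min(1,|b_lt_l|)^K$. The product of this function with $\langle t\rangle^{-\nu}$ has supremum at most $CB^\nu$ and $L_2$ norm at most $CB^{\nu-1/2}$. This gives the second term.
\end{proof}

Lemma \ref{lemfilter} spreads a function over a volume $\Omega$, almost without changing it at the frequencies $\langle t\rangle\ll1/\Omega$.

\begin{lemma}\label{lemfilter}
Let $h=V^\rho$ with $V\ll B\le1$, let $\Omega\ge1/n$ and $\eta'>0$. For large $n$ there is a finitely supported signed measure $\lambda$ on $h\Z^d$ such that:
\begin{itemize}
\item[(a)] its total variation is at most $C$, and its atoms have absolute mass at most $CV/\Omega$;
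\item[(b)] its support shrinks to $0$, and each point $x$ of it satisfies $\mathrm{dist}(x_l,N^Kb_l\Z)\le b_l/8$ for all $l$;
\item[(c)] $\|u-\lambda*u\|_{(-\nu)}\le Cn^{\eta'}\Omega^{\nu-1/2}\|u\|_1$ for all $u\in L_1$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix a small $\epsilon>0$ and let $M:=\lceil\nu/\epsilon\rceil$. Let $\mathcal W$ be the set of vectors $w$ with coordinates in $\{n^{-\epsilon},n^{-2\epsilon},\dots\}$ and $\prod_lw_l\ge\Omega$. It has at most $\epsilon^{-d}$ elements. Let $\mathcal Z_l$ be the set of points of $h_l\Z$ within distance $\epsilon^db_l/(8M)$ of $N^Kb_l\Z$. Since $h_l\ll b_l$, the set $\mathcal Z_l\cap[-w_l,w_l]$ has at least $cw_l/h_l$ points for every $w_l>0$. So the uniform probability $\pi_w$ on $\prod_l(\mathcal Z_l\cap[-w_l,w_l])$ has atoms of mass at most $CV/\Omega$. Define $\lambda$ by
$$1-\F\lambda=\prod_{w\in\mathcal W}(1-\F\pi_w)^M .$$
Then $\lambda$ is a signed sum of a bounded number of convolution products of the $\pi_w$, each with at least one and at most $M\epsilon^{-d}$ factors. This gives (a) and (b).

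Let $T:=n^{-2d\epsilon}/\Omega$ and suppose that $\langle t\rangle\le T$. Choose powers $w_l$ of $n^{-\epsilon}$ with $n^{-2\epsilon}\le w_l(1+|t_l|)\le n^{-\epsilon}$. Then $w\in\mathcal W$ and $|1-\F\pi_w(t)|\le dn^{-\epsilon}$. Hence $|1-\F\lambda(t)|\le Cn^{-\nu}\le C\Omega^{\nu-1/2}$. For the other frequencies we use $|1-\F\lambda|\le C$ and
$$\int_{\langle t\rangle>T}\langle t\rangle^{-2\nu}dt\le T^{1+\epsilon-2\nu}\int\langle t\rangle^{-1-\epsilon}dt\le Cn^{(4d\nu+1)\epsilon}\,\Omega^{2\nu-1}.$$
As $|\F u|\le\|u\|_1$, (c) follows for small $\epsilon$.
\end{proof}

The last lemma compares two mixtures. It does not require the perturbations to have disjoint supports, or either mixture to be close to a product measure.

\begin{lemma}\label{lemmix}
Let $\mathcal I$ be finite. For $\epsilon\in\{0,1\}$ and $\tau\in\{-1,1\}^{\mathcal I}$, let $p_\tau^\epsilon=p^\epsilon+\sum_i\tau_i\xi_i^\epsilon$ be probability densities bounded below by a function $p_*>0$, and write $\|p\|_*^2=\int p^2/p_*$. Suppose that $\|\sum_ic_i\xi_i^\epsilon\|_*^2\le\mathcal B\sum_ic_i^2$ for all real $c_i$, with $n\mathcal B\le1$. If $Q_\epsilon$ is the average of $(p_\tau^\epsilon)^{\otimes n}$ over $\tau$, then
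$$\|Q_1-Q_0\|_1\le\sqrt n\,\|p^1-p^0\|_*+Cn\Big(\mathcal B\sum_i\|\xi_i^1-\xi_i^0\|_*^2\Big)^{1/2},$$
where $C$ is an absolute constant.
\end{lemma}
\begin{proof}
Extend $p^\epsilon$ and $\xi_i^\epsilon$ linearly to $\epsilon\in[0,1]$. The hypotheses are preserved, and it suffices to bound $\|\partial_\epsilon Q_\epsilon\|_1$. We drop $\epsilon$ and write $\dot p:=p^1-p^0$ and $\dot\xi_i:=\xi_i^1-\xi_i^0$. The functions $\dot p$, $\xi_i$ and $\dot\xi_i$ all have integral zero, and
$$\partial_\epsilon Q_\epsilon(z_1,\dots,z_n)=\E_\tau\sum_{l=1}^n\Big(\dot p+\sum_i\tau_i\dot\xi_i\Big)(z_l)\prod_{l'\ne l}p_\tau(z_{l'}).$$
The part containing $\dot p$ has $L_1$ norm at most $\sqrt n\|\dot p\|_*$, because the variables $(\dot p/p_\tau)(z_l)$ are independent and centered under $p_\tau^{\otimes n}$.

In the term of index $i$, average over the flip of $\tau_i$, which changes $p_\tau$ into $p_\tau-2\tau_i\xi_i$. The remaining part becomes $\E_\tau[\Sigma_\tau\,p_\tau^{\otimes n}]$, where
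$$\Sigma_\tau:=\frac12\sum_i\sum_{l=1}^n\tau_i\frac{\dot\xi_i}{p_\tau}(z_l)\Big\{1-\prod_{l'\ne l}\Big(1-2\tau_i\frac{\xi_i}{p_\tau}(z_{l'})\Big)\Big\}.$$
Expand the product. Each term involves $j+1\ge2$ observations, and terms involving different sets of observations are orthogonal under $p_\tau^{\otimes n}$. In a given set there are $j+1$ choices of $l$. Therefore
$$\int\Sigma_\tau^2\,p_\tau^{\otimes n}\le\sum_{j\ge1}\binom n{j+1}(j+1)^24^j\Big\|\sum_i\tau_i^{j+1}\dot\xi_i\otimes\xi_i^{\otimes j}\Big\|_*^2,$$
where the norm is now taken with the weight $1/p_*^{\otimes(j+1)}$. Apply the hypothesis in the last variable, and then use $\|\xi_i\|_*^2\le\mathcal B$. The squared norm is at most $\mathcal B^j\sum_i\|\dot\xi_i\|_*^2$. Since $n\mathcal B\le1$, the series is at most $Cn^2\mathcal B\sum_i\|\dot\xi_i\|_*^2$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
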